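# It is not False that Structure Suffices: Listing Suffixes Takes Fixed-Precision Decoders to Exactly TC⁰

Claude

*Autonomous unpublished manuscript*

## Abstract

Sullivan (2024) shows that a transformer can cancel repeated external negation on inputs of bounded length, once each input is rewritten as a padded list of its suffixes. This paper asks what that rewriting contributes when one fixed-precision model must handle every length. We prove that (i) one rewriting lets a decoder cancel any sequence of negation prefixes, whereas no content-blind rewriting lets an encoder do so; (ii) with constantly many rewritings, decoders that have no positional encoding beyond a finite token window decide exactly uniform $TC^0$; (iii) one absolute number of rewritings suffices for all solvable regular languages; (iv) no amount of verbatim repetition followed by padding can take the rewriting's place. For a property defined with $q$ nested variables, $\lceil\log_2 q\rceil+2$ rewritings suffice, which is optimal up to an additive constant under the Exponential Time Hypothesis.

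## 1 Introduction

Prefixing *"it is not true that"* to the hypothesis of a natural language inference (NLI) example exchanges the labels *entailment* and *contradiction*. A second prefix restores them. Sullivan (2024) refers to this pattern as the law of the excluded middle (LEM), finds that fine-tuned transformers generalize it poorly, and suggests that the lack of structure in plain text may be responsible.

The support for this suggestion is a theorem: an encoder can model LEM up to any fixed length $w$, provided that its input $\sigma=\sigma_1\cdots\sigma_n$ is *restructured* as

$$f_w(\sigma)=\big\Vert_{r=1}^{n+1}\left(\Omega^{r-1}\,\sigma_r\cdots\sigma_n\,\Omega^{w-n}\right).$$

Here $\Vert$ denotes concatenation and $\Omega$ is a new symbol. For example,

$$f_4(abc)=abc\Omega\;\;\Omega bc\Omega\;\;\Omega\Omega c\Omega\;\;\Omega\Omega\Omega\Omega.$$

That theorem allows a different model for each $w$, but inductive generalization requires one model that is correct at all lengths. Moreover, $f$ knows nothing about negation, and never inspects the tokens that it copies. We therefore ask: *what can a single transformer compute from restructured input?*

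For LEM, the answer turns on causal masking (Section 3). With masking, iterating $f$ yields all of DLOGTIME-uniform $TC^0$, which is also an upper bound for transformers with polynomially many bits of precision (Chiang, 2025). Each application doubles the number of variables over which the model can quantify (Section 4). This gain does not come from repetition alone (Section 5).

## 2 Related Work

**Counting Logics.** Chiang et al. (2023) bound fixed-precision encoders by a counting logic. Fixed-precision decoders are equivalent to the language C-RASP (Yang and Chiang, 2024; Yang et al., 2025), whose programs length-generalize under an idealized learning procedure (Huang et al., 2025). This class is small. It excludes PARITY even with periodic and local predicates (Huang et al., 2025), and without them its regular languages form a proper subclass of the star-free ones (Yang et al., 2026).

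**Enlarging the Input.** Padding yields uniform $TC^0$ when precision grows with the input (Merrill and Sabharwal, 2025; London and Kanade, 2025; Svete et al., 2026). Liu et al. (2023) simulate solvable automata in constant depth, with parameters that depend on the length. Kraus et al. (2026) obtain length-generalizable universality using chain of thought and an unbounded alphabet. Repeating the prompt helps empirically (Leviathan et al., 2025).

**Borrowed Ideas.** Like Merrill and Sabharwal (2025), we assign variable assignments to positions. The map $f$ resembles the squaring operation that supplies nested loops in polyregular functions (Bojańczyk, 2018). Our counter resets are a form of uncomputation (Bennett, 1973), related to the value-change encoding of Kraus et al. (2026). The language in Section 5 is a known obstacle for two-variable majority logic (Krebs, 2008).

**Contributions.** To our knowledge, this is the first characterization of uniform $TC^0$ by C-RASP under task-independent preprocessing. The model's size, activation precision and vocabulary are fixed, and it generates no intermediate tokens. Theorem 4 shows that padding cannot give such a result for this model.

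## 3 Can Transformers Model LEM at Every Length?

An *encoder* is an unmasked fixed-precision transformer in the sense of Chiang et al. (2023). A *decoder* is a causally masked one in the sense of Yang et al. (2025): activations are rounded, but the sums inside attention are exact. In both, the input embedding may depend on the current token, the previous $h$ tokens, and the position modulo $m$, for constants $h$ and $m$. A decoder is *position-free* if $m=1$. An NLI model consists of one binary classifier per label.

The width $w$ may be any integer greater than $|\sigma|$, and a model must work for every such choice. More generally, a rewriting is *content-blind* if, for each $n$, it fills a fixed template of constant symbols and references to input positions.

Let $N$ be a finite set of negation prefixes. We assume that no element of $N$ occurs in a concatenation of elements of $N$ except as one of the factors. This is Sullivan's condition, extended to self-overlaps. Let $G$ exchange *entailment* and *contradiction* and fix *neutral*. A reserved token $\triangleright$ separates the premise $P$ from the hypothesis $H$. We take $H$ to be non-empty and not to begin with an element of $N$.

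**Theorem 1.**

*(i) For every encoder or decoder $T$, there is a decoder $T'$ such that*

$$T'(f_w(P\triangleright\eta H))=G^j(T(P\triangleright H))$$

*for all $P$, $H$, $j\ge0$, $\eta\in N^j$ and $w$.*

*(ii) Suppose that $N$ contains prefixes of lengths 4 and 5, and that $T(P\triangleright H)$ is not always neutral. Then no encoder $T'$ has this property, even if $f$ is replaced by any other content-blind rewriting.*

*Proof.* Appendix A. □

With words as tokens, part (ii) covers the two prefixes in Sullivan's experiments, *"it is false that"* and *"it is not true that"*. The length bound in that paper's theorem is therefore necessary for encoders. Decoders need neither a length bound nor a finite dataset.

## 4 What Else Does Restructuring Provide?

### 4.1 Setup

Write $f^k$ for $k$ successive restructurings, each with a new padding symbol. A decoder *decides $L$ after $k$ restructurings* if, for every non-empty $\sigma$ and every choice of widths, it accepts $f^k(\sigma)$ exactly when $\sigma\in L$. With minimal widths, $|f^k(\sigma)|=O(n^{2^k})$.

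We describe tasks in *counting logic*. Its atoms are $Q_a(x)$ and $x<y$. It is closed under Boolean operations and under integer linear inequalities among counts $\#(x_1,\dots,x_s).\Psi$, each of which denotes the number of tuples satisfying $\Psi$. The *rank* of an expression is the largest total number of variables bound along a branch of its syntax tree.

This logic expresses existential and majority quantifiers, addition, and multiplication. For instance, $xy=z$ is

$$\#(u,v).(u\le x\wedge v\le y)=\#u.(u\le z).$$

First-order logic with majority, addition and multiplication defines exactly DLOGTIME-uniform $TC^0$ (Barrington et al., 1990). Since that class can count tuples, counting logic defines it too.

### 4.2 Results and Discussion

**Theorem 2.**

*(i) A language is decided by a decoder after some constant number of restructurings if and only if it is in DLOGTIME-uniform $TC^0$.*

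*(ii) A language defined by a sentence of rank $q\ge1$ is decided by a position-free decoder after $\lceil\log_2q\rceil+2$ restructurings.*

*(iii) Under the Exponential Time Hypothesis (ETH), the least number of restructurings needed for $q$-CLIQUE is $\log_2q\pm O(1)$.*

*Proof.* Appendix B. □

The obstacle in (ii) is that a decoder's counts run from the start of the input and cannot be reset. Moreover, each suffix lacks the context in which its tokens were originally read. We show that two consecutive suffixes can cancel one another, while the initial tokens of the suffixes restore the missing context.

For finite-state tasks, the input format can be fixed once and for all. A regular language is *solvable* if every group in its syntactic monoid is solvable.

**Theorem 3.** *There is an absolute constant $k_0$ such that every solvable regular language is decided by a position-free decoder after $k_0$ restructurings.*

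*Proof.* Appendix C. □

Every other regular language is $NC^1$-complete (Barrington et al., 1992). Unless $TC^0=NC^1$, this one format therefore gives exactly the regular languages in $TC^0$. Behle and Krebs (2011) define the solvable languages with three variables, but those variables are reused, so their result does not bound the rank. Our proof instead uses many variables of small range.

## 5 Is Repetition Enough?

Let $\Sigma=\{a,b,c\}$ and $L_{DN}=\Sigma^*ac^*a\Sigma^*$. If $a$ is a negation, $b$ a clause boundary and $c$ any other word, then $L_{DN}$ asks whether some clause contains two negations.

**Theorem 4.** *A position-free decoder decides $L_{DN}$ after one restructuring. In contrast, for every fixed separator $u$, every function $R(n)\ge1$, and all strings $v_n$ over a fixed finite alphabet, no decoder decides whether $\sigma\in L_{DN}$ from*

$$(\sigma u)^{R(|\sigma|)}\,v_{|\sigma|}.$$

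*Proof.* Appendix D. □

Neither $R(n)$ nor $|v_n|$ is restricted. The proof finds a part of the input that the decoder overlooks in every copy.

## 6 Discussion

Our decoders are C-RASP programs with local predicates and, in Theorem 1, periodic ones. By Huang et al. (2025, Theorems 7 and 9), each such program is realized by a function on which their idealized learner length-generalizes. That learner is fitted to the function's values on all short strings over the enlarged alphabet.

A simpler statement uses only labelled, restructured examples. Consider a learner that returns a shortest program consistent with all examples up to a given length. If a correct program exists, only finitely many programs are as short, and each incorrect one is eventually refuted. This learner therefore identifies every uniform $TC^0$ task after finitely many restructurings. No learner that outputs decoders can identify $L_{DN}$ from repeated input.

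## 7 Conclusion

For decoders, Sullivan's suggestion about input structure holds in a strong form. Listing suffixes closes the whole gap between C-RASP and uniform $TC^0$, while repeating the input does not even allow a double negation to be detected.

## 8 Limitations

The results concern expressivity and idealized learning, and give no guarantee for gradient descent. Restructured inputs are impractically long, and we do not optimize $k_0$. The constructions require exact attention sums and a token window. Theorem 2(iii) is conditional. Theorem 4 concerns correctness at all lengths and a separator that does not depend on $n$.

## References

D. Barrington, K. Compton, H. Straubing, and D. Thérien. 1992. Regular languages in NC¹. *JCSS*, 44.

D. Barrington, N. Immerman, and H. Straubing. 1990. On uniformity within NC¹. *JCSS*, 41.

C. Behle and A. Krebs. 2011. Regular languages in MAJ[<] with three variables. ECCC TR11-173.

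C. H. Bennett. 1973. Logical reversibility of computation. *IBM J. Res. Dev.*, 17.

J. H. Bennett. 1962. *On Spectra*. PhD thesis, Princeton.

M. Bojańczyk. 2018. Polyregular functions. arXiv:1810.08760.

D. Chiang. 2025. Transformers in uniform TC⁰. *TMLR*.

D. Chiang, P. Cholak, and A. Pillay. 2023. Tighter bounds on the expressivity of transformer encoders. *ICML*.

X. Huang et al. 2025. A formal framework for understanding length generalization in transformers. *ICLR*.

R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *JCSS*, 63.

D. Kane. 2014. The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23.

O. Kraus, Y. Sarrof, Y. Yao, A. Koller, and M. Hahn. 2026. Barriers to universal reasoning with transformers (and how to overcome them). arXiv:2604.25800.

A. Krebs. 2008. *Typed Semigroups, Majority Logic, and Threshold Circuits*. PhD thesis, Tübingen.

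Y. Leviathan, M. Kalman, and Y. Matias. 2025. Prompt repetition improves non-reasoning LLMs. arXiv preprint.

B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. 2023. Transformers learn shortcuts to automata. *ICLR*.

C. London and V. Kanade. 2025. Pause tokens strictly increase the expressivity of constant-depth transformers. arXiv:2505.21024.

W. Merrill and A. Sabharwal. 2025. Exact expressive power of transformers with padding. arXiv:2505.18948.

H. Straubing, D. Thérien, and W. Thomas. 1995. Regular languages defined with generalized quantifiers. *Information and Computation*, 118.

M. Sullivan. 2024. It is not true that transformers are inductive learners: Probing NLI models with external negation. *EACL*.

A. Svete, W. Merrill, R. Cotterell, and A. Sabharwal. 2026. Revisiting padded transformer expressivity. arXiv:2605.30523.

D. Thérien. 1981. Classification of finite monoids: The language approach. *TCS*, 14.

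A. Yang, M. Cadilhac, and D. Chiang. 2025. Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055.

A. Yang and D. Chiang. 2024. Counting like transformers. *COLM*.

A. Yang et al. 2026. Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433.

## A Proof of Theorem 1

### A.1 C-RASP

Formulas and terms are evaluated at a position of a string.

- The atom $Q_a^s$ says that the token $s$ places back exists and is $a$. We write $Q_a$ for $Q_a^0$. The largest $s$ used is the *window*.
- The atom $MOD^r_m$ says that the position is $r$ modulo $m$.
- The count $\#\phi$ is the number of positions, up to and including the current one, that satisfy $\phi$.
- Terms are integer linear combinations of counts and $1$.
- Formulas are Boolean combinations of atoms and comparisons $t\ge0$.

We also allow terms defined by cases, since cases can be moved outside comparisons. A string is accepted if the formula holds at its last position.

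Yang et al. (2025, Theorem 3.1) prove that formulas with window 0 and no $MOD$ define exactly the languages of their fixed-precision masked transformers, given a start token. Apply this over the finite alphabet of (window, residue) pairs. Formulas are then equivalent to our decoders, and $MOD$-free formulas to position-free decoders.

Likewise, by Chiang et al. (2023, Theorems 1 and 2), every encoder is equivalent to a Boolean combination of comparisons among counts of count-free formulas. In particular, decoders simulate encoders.

### A.2 Notation

View $f_w(\tau)$, where $|\tau|=\ell$, as an array with $\ell+1$ rows and $w$ columns, read row by row. The cell $(r,c)$ is *live* if $r\le c\le\ell$. It then holds $\tau_c$ and has *offset* $c-r$. Every row ends in $\Omega$, so "live with offset $s$" and "live with offset at least $s$" are Boolean combinations of window atoms.

Put $pos=\#\top$ and $First=(\#Q_\Omega=0)$. The formula $First$ marks the initial copy of $\tau$, where every formula has its original value. After that copy, $\ell=\#First$ and all totals $\#(First\wedge\phi)$ are available.

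If $\mu$ marks a single position, then $\#(\mu\wedge\phi)\ge1$ *stores* the value of $\phi$ at that position for all later ones.

### A.3 Proof

**Lemma 1.** *Fix $r\ge3$ and assume $\ell\ge r-1$. Row $r$ is definable, and within it the column $y$ is a term. At columns $y\le\ell$, any formula can be evaluated as at position $y$ of $\tau$, with totals from the first row as constants. This needs $MOD$ only if the formula uses it.*

*Proof.* The formula $St=\neg Q_\Omega\wedge Q^1_\Omega$ first holds at position $w+2$. Wherever $\#St\ge1$, we therefore have $w=\#(\#St=0)-1$. Row $r$ is defined by $\#St\ge1$ and $1\le y\le w$, where $y=pos-(r-1)w$.

For fixed $s$, the token $\tau_{y-s}$ lies $s$ places back if $y-s\ge r$. Otherwise it is absent or is one of the first $r-1$ tokens, which we store. Storing the residue of position $w+2$ gives $y$ modulo $m$. Finally, restrict all counts to row $r$. □

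**Part (i).** Let $\sigma=P\triangleright\eta H$, so that $n=|\sigma|\ge2$. Let $s$ be the position of $\triangleright$, and let $e=s+|\eta|$.

Consider occurrences of elements of $N$ to the right of $\triangleright$. Call one *linked* if it begins immediately after $\triangleright$ or after another occurrence. By the assumption on $N$, the occurrences ending at or before $e$ are exactly the $j$ factors of $\eta$. These are all linked.

An occurrence with the earliest end beyond $e$ is unlinked. Otherwise it would begin at the start of $H$, which is excluded, or at the start of a factor. In the latter case that factor would be a proper initial segment of it, which is also excluded.

Thus the formula $End$, "an occurrence ends here and no unlinked occurrence has ended so far", marks exactly the ends of the factors. Hence $j=\#(First\wedge End)$. This number is even exactly when some position outside $First$ satisfies $2(pos-n-1)=j$.

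Now read $\sigma$ again in row 3, by Lemma 1. Columns $s+1,\dots,e$ are those after $\triangleright$ that are strictly preceded by fewer than $j$ marks $End$. Evaluate $T$ with these columns omitted from every count.

Store the window at column $s$ and the residues of $s$ and $e$. At a column $y>e$, these give the residue of $y-(e-s)$. Together with the count $y-e$, they also give any part of the window that reaches across the omitted columns. At column $n$ we therefore obtain $T(P\triangleright H)$. Store it, and apply $G$ if $j$ is odd.

**Part (ii).** Let $u,v\in N$ have lengths 5 and 4. The chains $u^4$ and $v^5$ both have length 20, but their numbers of prefixes have opposite parity. Fix a non-neutral pair $P,H$ and consider

$$P\triangleright z_1\cdots z_tH,\qquad z_i\in\{u^4,v^5\}.$$

These inputs have the same length, so they are rewritten by the same template. Each token of the result depends on at most one of the $t$ binary choices. Each count used by an encoder is therefore a polynomial of degree at most $h+1$ in those choices.

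A polynomial threshold function of fixed degree has average sensitivity at most $\sqrt t(\log t)^{O(1)}$ (Kane, 2014). The same holds for a Boolean combination of a fixed number of them. The required output is the parity of the choices, whose average sensitivity is $t$. This is a contradiction for large $t$. □

## B Proof of Theorem 2

A *reader* consists of a selector formula $\chi$ and a finite list of terms, all $MOD$-free. At each position satisfying $\chi$, the values of the terms form a *record*. The sequence of records is the reader's *stream*.

In the next two lemmas, fix a reader of window at most $h$, and assume that it selects only positions $\ge h+3$ of $\tau$. The new readers depend only on the old one. Write $C_\phi(i)$ for the value of $\#\phi$ at position $i$ of $\tau$.

**Lemma 2.** *Some reader produces the same stream from $f_w(\tau)$, at pairwise non-adjacent positions.*

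*Proof.* Fix $s\ge h$. For each $\phi$ of window at most $h$, we construct $\phi^s$ so that its value at a live cell $(r,r+s)$ is the value of $\phi$ at position $r+s$ of $\tau$. Given $\phi^s$, put

$$D^s_\phi=\#(First\wedge pos\le s\wedge\phi)+\#(\text{live with offset }s\wedge\phi^s).$$

The first summand covers columns $1,\dots,s$, and the second covers each later column once. Therefore

$$D^s_\phi=C_\phi(r+s)\quad\text{at every live }(r,c)\text{ with }c\ge r+s.\tag{1}$$

To construct $\phi^s$ inductively, keep its atoms and replace each outermost count $\#\psi$ by $D^s_\psi$. The atoms are correct because the window lies in the live part of the row.

Translate the reader with $s=h$, and select only cells of offset $h$. These lie in different rows, so they are non-adjacent. □

**Lemma 3.** *Suppose that the selected positions of $\tau$ are pairwise non-adjacent, with records $\rho_1,\dots,\rho_p$. Some reader produces from $f_w(\tau)$ all pairs $(\rho_a,\rho_b)$ with $a<b$, in lexicographic order of $(a,b)$, at pairwise non-adjacent positions.*

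*Proof.* For each selected position $i$, define

$$U_i^+=\{(i-h-2,\,c):i<c\le\ell\},\qquad U_i^-=\{(i-h-1,\,c):i<c\le\ell\}.$$

Since selected positions are non-adjacent, all these sets lie in different rows. Both $U_i^+$ and $U_i^-$ are read, in that order, before the sets of the next selected position.

Their unions are definable by (1):

- $U^+$ consists of the live cells of offset at least $h+3$ where $D^{h+2}_\chi-D^{h+1}_\chi=1$.
- $U^-$ consists of the live cells of offset at least $h+2$ where $D^{h+1}_\chi-D^{h}_\chi=1$.

We construct $\hat\phi$ so that its value at a cell of $U^+\cup U^-$ in column $c$ is the value of $\phi$ at position $c$ of $\tau$. Atoms are again unchanged. Given $\hat\phi$, put

$$Z=\#(U^+\wedge\hat\phi)-\#(U^-\wedge\hat\phi).$$

Each completed pair $U^+_i,U^-_i$ contributes zero. Hence

$$Z=C_\phi(c)-C_\phi(i)\ \text{ on }U_i^+,\qquad Z=C_\phi(\ell)-C_\phi(c)\ \text{ on }U_i^-.$$

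It follows that $C_\phi(c)$ equals $Z+D^{h+2}_\phi$ on $U^+$. On $U^-$, which avoids row 1, it equals $\#(First\wedge\phi)-Z$. This translates the count $\#\phi$ and completes the induction.

Select $U^+\wedge\hat\chi$. At a selected cell of $U_i^+$ in column $c$, the translation gives the record at $c$. The record at $i$ is also available, since $D^{h+2}_\phi$ gives each count at $i$ and $D^{h+2}_\phi-D^{h+1}_\phi$ gives each truth value.

Selected cells in the same row have non-adjacent columns, and those in different rows are separated by $\Omega$. □

Now let $\mathfrak A$ be a finite relational structure on the ordered domain $\{1,\dots,D\}$. Define the ordered list

$$B_D=(+,1),\dots,(+,D),\ \diamond,\ (-,1),\dots,(-,D).$$

A tuple $b\in B_D^K$ assigns $y$ to $x_i$ whenever $b_i=(\pm,y)$. A *$K$-table* of $\mathfrak A$ is a stream indexed by $B_D^K$ in lexicographic order. Its record at $b$ gives the sign or $\diamond$ of each component, and the truth value of every atom whose variables $b$ assigns.

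**Lemma 4.** *Suppose that a reader produces a $K$-table of $\mathfrak A$. Let $\Phi(x_1,\dots,x_j)$ be a formula or count of counting logic, of rank at most $K-j$. Some $MOD$-free formula or term has the value of $\Phi$ at every record $(b_1,\dots,b_j,\diamond,\dots,\diamond)$ with $b_1,\dots,b_j\ne\diamond$.*

*Proof.* We use induction on $\Phi$. Atoms, Boolean operations and inequalities are immediate.

Consider $\#(x_{j+1},\dots,x_{j+s}).\Psi$. Let $Z^\pm$ count the records at which:

- $b_1,\dots,b_j$ are not $\diamond$;
- $b_{j+1}$ has sign $\pm$, and $b_{j+2},\dots,b_{j+s}$ have sign $+$;
- all later components are $\diamond$, and the translation of $\Psi$ holds.

Evaluate $Z^+-Z^-$ at $(b_1,\dots,b_j,\diamond,\dots,\diamond)$. Each earlier choice of the first $j$ components has contributed equally to both counts. For the current choice, all positive records have been read and no negative record has. The difference is the required count. □

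**Part (ii).** Let $l=\lceil\log_2q\rceil$ and $K=2^l$, and assume first that $n$ is large.

After one restructuring, Lemma 1 gives a stream of $K$ consecutive copies of $B_n$. Copy $i$ uses columns $1,\dots,n+1$ of row $2i+1$ and columns $1,\dots,n$ of row $2i+2$. Each record contains its copy number and its element of $B_n$. The record for $(\pm,y)$ also contains $\sigma_y$.

Apply Lemma 2 once and Lemma 3 $l$ times. By induction, after $i$ uses of Lemma 3 the stream lists distinct $2^i$-tuples of original records in lexicographic order, and includes every strictly increasing tuple. At the end, retain the tuples whose $i$-th component lies in copy $i$, for every $i$. This is a $K$-table of $\sigma$, read from $f^{l+2}(\sigma)$. Lemma 4 evaluates the sentence at $(\diamond,\dots,\diamond)$, and we store the result.

The first reader selects only positions greater than $n$, and neither lemma decreases the least selected position. The windows do not depend on $\sigma$. Hence all hypotheses hold once $n$ exceeds a constant. Shorter inputs are handled by lookup, since $f^{l+2}(\sigma)$ begins with $\sigma$ followed by the first padding symbol.

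**Part (i).** One direction follows from (ii). For the other, use minimal widths. The token at a given position of $f(\tau)$ is determined by division with remainder by $|\tau|+1$, so $f$ is a first-order reduction. C-RASP formulas translate directly into counting logic, and uniform $TC^0$ is closed under such reductions.

**Part (iii).** Encode a graph on $v$ vertices by its adjacency matrix. Then $q$-CLIQUE has rank $q+O(1)$, which gives the upper bound.

If $k$ restructurings suffice, evaluating the formula decides $q$-CLIQUE in time $O(v^{2^{k+1}+1})$. Now 3-colourability on $\nu$ vertices reduces to $q$-CLIQUE on at most $q3^{\lceil\nu/q\rceil}$ vertices: split the vertices into $q$ groups, and join compatible proper colourings of different groups.

Under ETH, there is a $\delta>0$ such that 3-colourability has no $O(2^{\delta\nu})$ algorithm (Impagliazzo et al., 2001). Therefore $(2^{k+1}+1)\log_23\ge\delta q$, and so $k\ge\log_2q-O(1)$. □

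## C Proof of Theorem 3

Fix $p\ge2$, and let $\sim_0$ identify all words. For $\sim_i$-classes $\alpha,\beta$ and a letter $a$, let $F_{\alpha a\beta}(z)$ count the factorizations $z=z_1az_2$ with $z_1\in\alpha$ and $z_2\in\beta$. Put $z\sim_{i+1}z'$ if, for every such triple, the two counts are both zero, or both positive and congruent modulo $p$.

These are successively finer congruences of finite index. Every solvable regular language $L$ is a union of $\sim_t$-classes for some $t$ and $p$ (Thérien, 1981; Straubing et al., 1995). We may take $t$ to be positive and even.

Let $D$ be least with $D^t\ge n$. Define $\mathfrak A$ on $\{1,\dots,D\}$ by letting $Q_a(y_1,\dots,y_t)$ hold when position $1+\sum_i(y_i-1)D^{t-i}$ of $\sigma$ exists and carries $a$.

**Lemma 5.** *Membership of $\sigma$ in $L$ is defined over $\mathfrak A$ by a sentence of rank at most $4t$.*

*Proof.* Regard the positions as the leaves of a $D$-ary tree of height $t$, where unused leaves carry the empty word. A *segment* of height $s\ge1$ is the word below an interval of children of a node of height $s$. The node and the ends of the interval are specified by variables. A segment of height 0 is a leaf.

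We show that the $\sim_i$-class of a segment of height $s$ is definable in rank $2(i+s)$. If $i=0$ or $s=0$, no quantifiers are needed. Otherwise, fix $\sim_{i-1}$-classes $\alpha,\beta$ and a letter $a$.

For $\sim_{i-1}$-classes $\alpha',\beta'$ and a $\sim_i$-class $\gamma$, let $\Theta_{\alpha'\gamma\beta'}(y)$ say that child $y$ lies in the interval, and that the parts of the segment before, below and after it lie in $\alpha'$, $\gamma$ and $\beta'$. By induction, this has rank at most $2(i+s)-2$.

Let $c_{\alpha'\gamma\beta'}$ count the factorizations $z_1az_2$ of a fixed representative of $\gamma$ with $\alpha'z_1\subseteq\alpha$ and $z_2\beta'\subseteq\beta$. Put

$$V=\sum_{\alpha',\gamma,\beta'}c_{\alpha'\gamma\beta'}\cdot\#y.\Theta_{\alpha'\gamma\beta'}(y).$$

Then $V$ vanishes exactly when $F_{\alpha a\beta}$ vanishes on the segment, and the two are congruent modulo $p$.

Choose a multiple $M$ of $p$ exceeding every coefficient, so that $0\le V<MD$. The residue of $V$ is determined by the formulas

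$$\exists x\,\big(V=M\cdot\#z.(z<x)+r\big),\qquad0\le r<M.$$

These have rank at most $2(i+s)$. Taking $i=s=t$ proves the lemma. □

Let $E=2D+1=|B_D|$. For large $n$, we have $E^{t/2}\le n$ and $D^{t-1}\le n$. Let $x_1,\dots,x_8$ range over $1,\dots,E^{t/2}$, and write each $x_i-1$ with $t/2$ digits in base $E$. Concatenating the digits identifies these tuples with $B_D^{4t}$ and preserves lexicographic order.

We claim that the range condition, and each entry of the corresponding record of a $4t$-table of $\mathfrak A$, are definable over $\sigma$ in rank at most an absolute constant $c_0$.

The graph of exponentiation has a fixed definition from addition and multiplication using bounded quantifiers (Bennett, 1962). Any constant $i$ is named in rank 1 by $\#z.(z\le x)=i$. Thus $D$, $E$, each required power, and each individual digit are definable in rank independent of $t$. The atom $Q_a(y_1,\dots,y_t)$, where each $y_i$ is determined by one digit, becomes

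$$\exists x\Big(Q_a(x)\wedge\#z.(z<x)=\sum_{i=1}^t\#(z,z').\big(z<y_i\wedge z'\le D^{t-i}\big)\Big).$$

The number of summands does not affect the rank. This proves the claim.

Put $k_0=\lceil\log_2(8+c_0)\rceil+2$. Appendix B reads a $K$-table of $\sigma$ from $f^{k_0}(\sigma)$, with $K\ge8+c_0$. Select the records whose first eight components are positive and in range, and whose remaining components are $\diamond$. By Lemma 4 and the claim, a reader produces a $4t$-table of $\mathfrak A$ at these positions.

A second use of Lemma 4 evaluates the sentence of Lemma 5. Short inputs are again handled by lookup. □

## D Proof of Theorem 4

**One Restructuring.** In the first row, test for a factor $aa$ and for an occurrence of $ac^*a$ starting at position 1 or 2. If there is none, Lemma 3 applies with $h=0$ to the selector $Q_a\wedge pos\ge3$ and the term $\#Q_b$. Accept if some pair of records has equal entries.

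**Repetition.** Fix a formula of window $h$ and modulus $m$, whose comparisons are nested to depth at most $d\ge1$. Give each term the depth of its comparison, with innermost comparisons at depth 1. The *state* is the vector of values of all these terms.

At each position, a term of depth $j$ changes by at most a constant $M$. The change is determined by the window, the residue, and the comparisons of smaller depth at that position.

Choose a multiple $\lambda\ge h+2$ of $m$, and choose $\lambda'>h$ with $m\mid\lambda'+|u|$. Define

$$A_0=ac^{\lambda-1},\qquad B_0=bc^{\lambda-1},$$

$$A_{j+1}=A_jB_jB_jB_jA_j,\qquad B_{j+1}=B_jA_jB_jA_jB_j,$$

$$X=B_{d-1}A_{d-1}A_{d-1}B_{d-1}B_{d-1}.$$

After deleting every $c$, the word $A_j$ begins and ends with $a$, the word $B_j$ begins and ends with $b$, and neither contains $aa$. Hence $\sigma=c^{\lambda'}B_d^s$ is not in $L_{DN}$. Replacing any of its $s$ *blocks* $B_d$ by $X$ gives a member of $L_{DN}$ of the same length.

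In the repeated input, runs of $s$ blocks are separated by *joints* $uc^{\lambda'}$. By the choice of $\lambda$ and $\lambda'$, every occurrence of $A_0$ presents the same windows and residues. The same is true of $B_0$ and of the joint.

Choose an integer $\Lambda>M\max(|B_d|,|u|+\lambda')$. The *type* of a state is obtained by clipping each entry to $[-\Lambda,\Lambda]$. An entry is *small* if its absolute value is less than $\Lambda$. Other entries cannot change sign within one block or joint.

**Lemma 6.** *For $s\ge2\Lambda$, the type changes at most $\kappa$ times along the sequence of block boundaries, where $\kappa$ is independent of $s$ and $R$.*

*Proof.* We use induction on depth. Consider an interval of boundaries on which the clipped entries of depth less than $j$ are constant. These entries determine all comparisons of depth less than $j$ throughout the following block or joint. So a term of depth $j$ changes by a fixed integer $\beta$ across each block and a fixed integer $\gamma$ across each joint, with $|\gamma|<\Lambda$.

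If $\beta=0$, the term is monotone along these boundaries. Its clipped value then changes at most $2\Lambda$ times.

If $\beta\ge1$, any $x$ consecutive steps contain at most $1+x/(s+1)$ joints. The gain over those steps is at least

$$x-\Lambda\Big(1+\frac{x}{s+1}\Big)\ge\frac x2-\Lambda.$$

Once the term exceeds $-\Lambda$, it is therefore at least $\Lambda$ from $6\Lambda$ steps onward. Its clipped value changes at most $6\Lambda+1$ times. The case $\beta\le-1$ is symmetric.

Each interval thus splits into a bounded number of intervals at the next depth. □

**Lemma 7.** *If reading $B_d$ from some state leaves its type unchanged, then reading $X$ from that state leads to the same state as reading $B_d$.*

*Proof.* By assumption, $B_d$ restores every small entry. We show by induction on $j\le d$ that $A_j$ and $B_j$ change each term of depth at most $j$ by the same amount, and that this amount is zero for small entries. For $j=0$ there is nothing to prove.

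Let $j\ge1$, and read any concatenation of $A_{j-1}$ and $B_{j-1}$ of length at most $|B_d|$. By the induction hypothesis, each factor restores the small entries of depth less than $j$. Entries that are not small keep their signs. Hence the change that a factor makes to a term of depth at most $j$ depends only on whether the factor is $A_{j-1}$ or $B_{j-1}$.

Both $A_j$ and $B_j$ consist of two factors $A_{j-1}$ and three factors $B_{j-1}$, so they make the same change. The block $B_d$ makes $5^{d-j}$ times that change, which forces it to be zero for small entries.

Finally, $X$ also consists of two factors $A_{d-1}$ and three factors $B_{d-1}$. The argument for $j=d$ therefore applies to it. □

Take $s>\max(\kappa,2\Lambda)$. By Lemma 6, there is an index $i$ such that the $i$-th block leaves the type unchanged in every copy of $\sigma$. Replace this block by $X$ in each copy, from left to right. By Lemma 7, the state after each replaced block is unchanged, as are the window and residue there.

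The decoder therefore gives the same answer on the repetitions of a non-member and a member of $L_{DN}$. □
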